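# An Almost Cubic Method for a Separable Nonlinear Allocation Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Each of m resources is to be divided among n tasks, and the potential of a task is linear in what it receives. The objective is a sum of differentiable, strictly convex, decreasing functions of the potentials, whose derivatives take every negative value. Washburn's methods for this problem are finite, given the ability to solve a balance equation in one variable. Counting that equation and each real arithmetic operation as one step, we show that an exact optimal basis can be found deterministically in $(m+n)(mn)^{1+o(1)}$ steps. The bound is independent of the data and needs no nondegeneracy assumption. For the exponential objective of Search Theory, the whole computation takes $(m+n)^{3+o(1)}$ arithmetic operations, comparisons, logarithms, and exponentials.

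## 1. Introduction

Our subject is the work needed to solve exactly the program P1:

$$\text{minimize } f(y)=\sum_{j=1}^n f_j(y_j)$$

$$\text{subject to}\quad \sum_{i=1}^m E(i,j)x_{ij}=y_j,\qquad \sum_{j=1}^n x_{ij}=b_i,\qquad x_{ij}\ge 0 .$$

The matrix E is nonnegative, with a positive entry in every row. Rows with $b_i=0$ can be deleted, so we take $b_i>0$. In the Search Theory application, row i is a type of searcher, column j is a region, and $f_j(y_j)=V_j\exp(-y_j)$ is the expected value left undetected there.

Washburn (1989, 1995) solves P1 by pivoting among forests, called bases, using one scalar "balance equation" for each tree. Einbu (1984) gives an earlier finite method. Washburn's 1989 report proves termination in the absence of degeneracy, but its bound on the number of pivots is the number of bases, which is exponential.

Polynomial bounds independent of the data have since been obtained for particular objectives. Logarithmic $f_j$ give the linear Fisher market, which Orlin (2010) solves in $O((m+n)^4\log(m+n))$ operations; see also Végh (2016) and Garg, Taherijam, and Vazirani (2026). Olver and Végh (2020) treat linear flow maximization with gains. Végh (2016) treats a class of separable convex objectives through oracles, but on networks without gains. For general convex objectives with gains, the methods of Végh (2014) and of Jiang, Li, Sidford, and Zhang (2026) are approximate, and their running times depend on the accuracy and on the size of the data.

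We prove that P1 can be solved exactly in $(m+n)(mn)^{1+o(1)}$ operations whenever f is regular in the sense of section 2 (Theorem 7). Real arithmetic and balance equations are counted at unit cost. Washburn's definition of a "good" objective does not mention separability. His examples are separable, however, and rescaling one tree at a time presumes that the trees do not interact. Nothing is claimed here for nonseparable f.

The method does not pivot. It repeatedly merges groups of rows and columns whose optimal multipliers are known to be in a fixed ratio. Merging along arcs with large flow, and charging the work to the merges, are ideas of Orlin (1993). With gains and an arbitrary regular objective, the difficulty is to find units in which a large flow can be recognized. Section 2 shows that problems involving only two groups give adequate estimates of the optimal flows. Section 3 shows that, in suitable units, k merges cost about k shortest path computations. Sections 4 and 5 find such units in almost linear time.

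## 2. Clusters and Gauges

**Definition:** f is **regular** if each $f_j$ is differentiable on an interval $(\alpha_j,\infty)$, where $-\infty\le\alpha_j\le0$, and $f_j'$ increases strictly from $-\infty$ to 0 on that interval. If $\alpha_j=0$, column j must contain a positive entry, and $f_j(0)$ is defined as a limit.

Let $g_j(\mu)$ be the solution of $f_j'(y)=-\mu$. This function is continuous and strictly decreasing for $\mu>0$. It tends to $\infty$ as $\mu\to0$ and to $\alpha_j$ as $\mu\to\infty$. For a nonempty set C of columns, positive $\mu_j$, and $\rho>0$, Washburn's **balance equation**

$$\sum_{j\in C}\mu_j\,g_j(z\mu_j)=\rho \tag{1}$$

therefore has exactly one positive root z. In the following examples $V_j>0$ and the sums are over C. The first two are Washburn's.

Example 1: $f_j=V_j e^{-y}$, with $\ln z=\big[\sum\mu_j\ln(V_j/\mu_j)-\rho\big]/\sum\mu_j$.

Example 2: $f_j=V_j/(1+y)$, with $\sqrt z=\sum\sqrt{V_j\mu_j}\big/\big(\rho+\sum\mu_j\big)$.

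Example 3: $f_j=-V_j\ln y$, with $z=\sum V_j/\rho$.

An **operation** is an arithmetic operation or comparison on real numbers, an evaluation of some $g_j$, or the solution of one equation (1). Let N be the least power of 2 with $N\ge\max(8,m+n)$, and put

$$M=mn,\quad L=\log_2N,\quad K=N^{4L+8},\quad B=2N^2K,\quad \varepsilon=(NB)^{-3},\quad Q=NBK/\varepsilon .$$

The last four constants affect the running time only through their logarithms, which are $O(L^2)$ in magnitude. The notation $\tilde O$ hides a fixed power of L.

P1 has an optimal solution, and $y_j>\alpha_j$ there because $f_j'$ tends to $-\infty$ at $\alpha_j$. The Kuhn-Tucker conditions say that a feasible (x,y) is optimal exactly when there are positive multipliers with

$$\lambda_i\ge\mu_jE(i,j),\qquad \lambda_i=\mu_jE(i,j)\ \text{ if } x_{ij}>0,\qquad y_j=g_j(\mu_j). \tag{2}$$

Fix one such solution $(x,y,\lambda,\mu)$ for the analysis.

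The method maintains a partition of the rows and columns into **clusters**, together with positive reference multipliers $\hat\lambda_i,\hat\mu_j$. Within cluster v, the optimal multipliers are $\pi_v$ times the reference multipliers, where the **price** $\pi_v>0$ is unknown. Initially the clusters are singletons and the reference multipliers are 1. Define

$$Y_v(z)=\sum_{j\in v}\hat\mu_jg_j(z\hat\mu_j),\qquad \beta_v=\sum_{i\in v}\hat\lambda_ib_i,\qquad d_v(z)=\max\{0,Y_v(z)\}-\beta_v .$$

The **net demand** $d_v$ is continuous and nonincreasing. Write $d_v^*=d_v(\pi_v)$ and $s_v=\max\{0,-d_v\}$. For any c, the inequality $d_v(z)\ge c$ holds exactly when $z\le t$, for some threshold $t\in[0,\infty]$. At most one balance equation is needed to find t.

If row i is in u, column j is in $v\ne u$, and $E(i,j)>0$, regard (i,j) as an arc from u to v with gain $\hat\mu_jE(i,j)/\hat\lambda_i$. By (2), this gain is at most $\pi_u/\pi_v$. Let $\Gamma_{uv}$ be the largest product of gains along a path from u to v, or 0 if there is no path, and let $\Gamma_{vv}=1$. Then $\Gamma_{uw}\ge\Gamma_{uv}\Gamma_{vw}$ and $\pi_u\ge\Gamma_{uv}\pi_v$.

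**Definition:** A pair (u,v) of distinct clusters with $\Gamma_{uv}>0$ is a **link**. It is **tight** if $\pi_u=\Gamma_{uv}\pi_v$.

In any link, u contains a row and v contains a column, so there are at most M links. The ends of a tight link can be merged by multiplying the reference multipliers of u by $\Gamma_{uv}$. Updating $\Gamma$ takes O(M) operations, since any newly available path passes through the merged cluster.

For a link (u,w), let $z_{uw}$ solve

$$d_w(z)+\Gamma_{uw}\,d_u(\Gamma_{uw}z)=0 .$$

This equation asks that the largest of $Y_w(z)$, $\Gamma_{uw}Y_u(\Gamma_{uw}z)$, and their sum be equal to $\beta_w+\Gamma_{uw}\beta_u>0$. Its root is therefore the largest of the roots of at most three balance equations. Let $D_w$ be the maximum of 0 and the numbers $d_w(z_{uw})$ over links into w. Monotonicity gives

$$d_w(z)\le D_w\ \text{ for } z\ge z_{uw},\qquad \Gamma_{uw}s_u(\Gamma_{uw}z)\le D_w\ \text{ for } z\le z_{uw}. \tag{3}$$

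**Definition:** A **gauge** is a vector $\sigma\ge0$ with $\sigma_u\ge\Gamma_{uv}\sigma_v$ on every link. Put

$$\operatorname{size}(\sigma)=\max_w\sigma_wD_w,\qquad \operatorname{gap}(\sigma)=-\sum_v\sigma_vd_v^* .$$

A gauge is **sharp** if $\operatorname{gap}(\sigma)\le2N$ and $K/N^3\le\operatorname{size}(\sigma)\le K$.

**Theorem 1:** Let $\sigma$ be a gauge. Then

a) $\operatorname{gap}(\sigma)\ge0=\operatorname{gap}(\pi)$. If p is a positive gauge and $S=\{v:p_v/\pi_v\ge c\}$ for some c, then $\sum_{v\in S}\sigma_vd_v^*\le0$.

b) $d_w^*\le ND_w$ for all w, and $\sum_v\sigma_v|d_v^*|\le2N^2\operatorname{size}(\sigma)+\operatorname{gap}(\sigma)$.

c) $\max_v\sigma_v|d_v^*|\ge\operatorname{size}(\sigma)$.

**Proof of part a):** By (2), the numbers $\lambda_ix_{ij}$ form an ordinary flow between clusters, with net inflow $\pi_vd_v^*$ at v. Decompose it into cycles and paths, with each path running from a cluster where $d^*<0$ to one where $d^*>0$. The ends of each path form a tight link. Let $\pi_ut_{uw}$ be the total path flow from u to w. Then

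$$d_v^*=\sum_u\Gamma_{uv}t_{uv}-\sum_wt_{vw},\qquad\text{so}\qquad \operatorname{gap}(\sigma)=\sum_{u,w} t_{uw}(\sigma_u-\Gamma_{uw}\sigma_w).$$

This proves the first statement. If $t_{uw}>0$, then $p_u/\pi_u\ge p_w/\pi_w$, so $w\in S$ implies $u\in S$. Every pair therefore contributes a nonpositive amount to the sum over S.

**Proof of part b):** If $t_{uw}>0$, then $\Gamma_{uw}t_{uw}$ is at most $d_w(\pi_w)$ and also at most $\Gamma_{uw}s_u(\Gamma_{uw}\pi_w)$. By (3), it is at most $D_w$. Summing over u gives $d_w^*\le ND_w$. The other inequality follows because $\sum\sigma_v|d_v^*|=2\sum\sigma_v\max\{0,d_v^*\}+\operatorname{gap}(\sigma)$.

**Proof of part c):** Suppose $D_w=d_w(z_{uw})>0$. If $\pi_w\le z_{uw}$, then $d_w^*\ge D_w$. Otherwise $\pi_u\ge\Gamma_{uw}z_{uw}$, so $|d_u^*|\ge D_w/\Gamma_{uw}$ and $\sigma_u|d_u^*|\ge\sigma_wD_w$. QED

## 3. The Contraction Method

In this section $\sigma$ is a given sharp gauge. For $\theta\ge2N$, put

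$$a_v=\sigma_vd_v^*/\theta,\qquad H(\theta)=\sum_v\min\{1,|a_v|\}\le N .$$

We approximate the unknown vector a by an integer flow problem without gains. The use of logarithms of gains as costs is classical (Truemper (1977)).

Let $\Omega$ be so large that $1/\Omega<\pi_v<\Omega$ for all v. For a nonzero integer k, let $P_v(k)$ be the threshold of the inequality $\sigma_vd_v(z)\ge k\theta$, moved to the nearest point of $[1/\Omega,\Omega]$. By continuity of $d_v$,

$$P_v(k)\ge\pi_v\ \text{ implies }\ a_v\ge k,\qquad P_v(k)\le\pi_v\ \text{ implies }\ a_v\le k. \tag{4}$$

Define $c_v$ on the integers by $c_v(0)=0$ and $c_v(k+1)-c_v(k)=-\ln P_v(k')$, where $k'$ is whichever of k and k+1 is farther from 0. Since $P_v$ is nonincreasing, $c_v$ is convex. Problem $\mathrm{P2}(\theta)$ is to choose integer flows $\xi_{uv}\ge0$ on the links so as to

$$\text{minimize}\quad-\sum\xi_{uv}\ln\Gamma_{uv}+\sum_vc_v(q_v),$$

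where $q_v$ is the net inflow at v. Let F(q) be the least cost for given q. We have $F(q)\ge\sum[c_v(q_v)+q_v\ln\pi_v]$, and by (4) each term tends to infinity with $|q_v|$. A minimum therefore exists.

**Theorem 2:** If $(\xi,q)$ is optimal in $\mathrm{P2}(\theta)$, then $\|q-a\|_1\le2H(\theta)+1$, and every link with $\xi_{uv}>3N$ is tight.

**Proof:** The optimality conditions for convex cost flows give a positive gauge p with two properties. First, $p_u=\Gamma_{uv}p_v$ whenever $\xi_{uv}>0$. Second, $q_v$ minimizes $c_v(k)+k\ln p_v$.

Suppose $p_v\ge\pi_v$. The step from $q_v-1$ to $q_v$ then has $P_v(k')\ge\pi_v$. By (4), $a_v\ge q_v$ if $q_v\ge1$, and $a_v\ge q_v-1$ if $q_v\le0$. In either case $q_v-a_v\le\min\{1,|a_v|\}$. In the same way, $p_v\le\pi_v$ implies $a_v-q_v\le\min\{1,|a_v|\}$.

If $\xi_{uv}>0$, then $p_u/\pi_u\le p_v/\pi_v$. Thus no flow leaves a set $S=\{v:p_v/\pi_v\ge c\}$, and Theorem 1a gives

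$$\sum_{v\in S}(q_v-a_v)\ \ge\ \text{the flow entering } S\ \ge\ 0. \tag{5}$$

Take c=1. The termwise upper bounds and (5) give $\sum_{v\in S}|q_v-a_v|\le2\sum_{v\in S}\min\{1,|a_v|\}$. Over all clusters, $q_v-a_v$ sums to $\operatorname{gap}(\sigma)/\theta\le1$, so its sum outside S is also at most 1. The termwise lower bounds then give $\sum_{v\notin S}|q_v-a_v|\le2\sum_{v\notin S}\min\{1,|a_v|\}+1$. This proves the first claim.

A link (u,v) that carries flow and is not tight enters the set S with $c=p_v/\pi_v$. By (5), its flow is at most $2N+1$. QED

We solve $\mathrm{P2}(\theta)$ by steepest descent. A neighbor of q is a vector $q+\mathbf 1_v-\mathbf 1_u$ with $u\ne v$, where $\mathbf 1_v$ is a unit vector. A **search** finds a neighbor with least F and moves there if that is an improvement.

Given a cheapest flow $\xi$ for q, a search is one shortest path computation in the residual network. Start each u with the label $c_u(q_u-1)-c_u(q_u)$, add $c_v(q_v+1)-c_v(q_v)$ to the final label of each v, and send one unit along the best path. As usual, the labels from the previous search make Dijkstra's method applicable. For the zero flow, the logarithms of the numbers $\max_v\Gamma_{uv}$ serve this purpose. A search therefore takes O(ML) operations.

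Costs are only added, subtracted, and compared, so the search can be done multiplicatively, without logarithms. Nor need $\Omega$ be known. It is carried as a symbol, and numbers $c\,\Omega^k$ are compared first by exponent.

The number of moves is known from discrete convex analysis (Murota (2003), Shioura (2022)): **each move reduces the $\ell_1$ distance to the nearest minimizer by 2.** We include the argument for completeness.

Suppose F(q) and F(q') are finite and $q_v>q'_v$. The difference of their cheapest flows contains a path to v from some w with $q_w<q'_w$. Transferring one unit of that path from one flow to the other gives

$$F(q-\mathbf 1_v+\mathbf 1_w)+F(q'+\mathbf 1_v-\mathbf 1_w)\le F(q)+F(q'). \tag{6}$$

Let q be nonoptimal and let $q^*$ be a nearest minimizer. Applying (6) to this pair shows that q has an improving neighbor. Let $r=q+\mathbf 1_v-\mathbf 1_u$ be a best one. If $q^*_v<r_v$, apply (6) to r and $q^*$. We have $F(q+\mathbf 1_w-\mathbf 1_u)\ge F(r)$, strictly if w=u. It follows that $w\ne u$ and that $q^*+\mathbf 1_v-\mathbf 1_w$ is a minimizer. It is no farther from q, since $q_w=r_w<q_w^*$. Repeating this makes $q^*_v\ge r_v$. The symmetric argument then makes $q_u^*\le r_u$ without changing $q^*_v$. At that point $\|r-q^*\|_1=\|q-q^*\|_1-2$.

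**Theorem 3:** Given a sharp gauge, one can find a forest of k tight links, for some $k\ge1$, in $O(kML^3)$ operations.

**Proof:** Solve $\mathrm{P2}(\theta)$ for $\theta=B,B/2,B/4,\dots$. Start the first problem from the zero flow, and each later one from twice the preceding flow. Doubling leaves the residual arcs unchanged, so the doubled flow is still cheapest for its net inflows.

After the $i$th problem, take a spanning forest of the links whose flow exceeds 3N, and let k be its number of links. Stop if at most $18ki$ searches have been made in all. This forces $k\ge1$. While $\theta\ge2N$, the links are tight and $i=O(L^2)$. It therefore suffices to show that the procedure stops in that range.

By Theorem 2, the starting point for $\mathrm{P2}(\theta)$ is within

$$2\big(2H(2\theta)+1\big)+2H(\theta)+1\le6H(\theta)+3$$

of a minimizer. The same bound holds for $\theta=B$, since then $\|a\|_1\le2$ by Theorem 1b. Thus $\mathrm{P2}(\theta)$ needs at most $3H(\theta)+3$ searches.

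Let $\theta_j=2N^{4j+1}$, and let $\nu_j$ be the number of clusters with $\sigma_v|d_v^*|\ge\theta_j/N$. Theorem 1c and sharpness give $\nu_{L+1}\ge1$. Since $\nu_0\le N=2^L$, there is some $j\in\{0,\dots,L\}$ with $\nu_j\le2\nu_{j+1}$.

Suppose the procedure reaches $\theta=\theta_j$. Each cluster counted by $\nu_{j+1}$ then has $|a_v|\ge N^3$, so $|q_v|>3N^2$. It therefore meets a link with flow greater than 3N, and consequently $k\ge\nu_{j+1}/2$. For all $\theta\ge\theta_j$,

$$H(\theta)\le\nu_j+1\le4k+1 .$$

Each problem so far has thus used at most $12k+6\le18k$ searches, and the procedure stops. QED

## 4. The Approximation Method

Finding a sharp gauge will require approximate minimization over gauges. Jiang, Li, Sidford, and Zhang (2026) give a fast randomized method for problems of this kind, assuming barrier functions for the objective. We need a deterministic routine that only compares derivatives with numbers, so we reduce the task to linear flows.

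A **flow problem** will mean a linear minimum cost flow problem with $\tilde O(M)$ arcs and integer data of $O(L^2)$ bits. Van den Brand et al. (2023, Theorem 1.1) solve minimum cost flow exactly and deterministically in time $A^{1+o(1)}\log U\log C$. Here A is the number of arcs, U bounds the integer demands and capacities, and C bounds the integer costs. A flow problem therefore takes time $M^{1+o(1)}$.

**Theorem 4:** Let $l$ be a gauge and let $l_v\le r_v\le Ql_v$. For each v with $l_v>0$, let $\varphi_v$ be convex and differentiable on $[l_v,r_v]$, with $l_v|\varphi_v'|\le Q$. Then $\sum\varphi_v(\sigma_v)$ can be minimized to within 1/Q over gauges with $l\le\sigma\le r$, using $\tilde O(1)$ flow problems and $\tilde O(M)$ operations. The functions are consulted only through questions "is $\varphi_v'(t)\le c$?". These are asked in $\tilde O(1)$ batches, each containing $\tilde O(1)$ questions per cluster.

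**Proof:** Discard the coordinates with $l_v=0$ and rescale the others so that $l_v=1$. Add $\eta\sigma_v^2$ to each $\varphi_v$, where $\eta=Q^{-5}$. This changes the objective by at most $Q^{-2}$. It also ensures that any feasible point with objective error at most $\eta/4$ is within a factor 2 of the minimizer in every coordinate.

Let $\sigma^i$ be the minimizer under the extra bounds $\sigma_v\le2^i$. We first show that

$$\sigma^i\le\sigma^{i+1}\le2\sigma^i. \tag{7}$$

For positive gauges $\sigma$ and $\sigma'$, let S be the set where $\sigma'_v/\sigma_v$ attains its maximum $\rho$. On S, one can scale $\sigma$ slightly up and $\sigma'$ slightly down, and both remain gauges. The bounds also permit these changes when $(\sigma,\sigma')=(\sigma^{i+1},\sigma^i)$ and $\rho>1$, or when $(\sigma,\sigma')=(\sigma^i,\sigma^{i+1})$ and $\rho>2$. In either case optimality would give

$$\sum_{v\in S}\sigma_v\varphi_v'(\sigma_v)\ \ge\ 0\ \ge\ \sum_{v\in S}\sigma_v\varphi_v'(\rho\sigma_v),$$

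contrary to strict convexity. This proves (7).

We start from $\sigma^0=l$ and proceed in $\log_2Q$ stages. Suppose $\tilde\sigma$ solves problem i with error at most $\eta/4$. In problem i+1, add the bounds $\sigma\ge\tilde\sigma/2$. By (7), $\sigma^{i+1}$ remains feasible, and $\sigma^{i+1}\le8\sigma$ for every feasible $\sigma$. Starting at $\tilde\sigma$, repeat the following step.

Write the next point as $\sigma_v(1+\tau_v)$, and put $\kappa_{uv}=1-\Gamma_{uv}\sigma_v/\sigma_u\ge0$. The gauge condition becomes $\tau_v-\tau_u\le\kappa_{uv}(1+\tau_v)$. Let R be the set of $\tau$ that respect all the bounds and satisfy

$$|\tau_v|\le\tfrac12\ \text{ for every cluster},\qquad \tau_v-\tau_u\le\kappa_{uv}/2\ \text{ for every link}.$$

Every point of R is feasible. Conversely, if $\tau^*$ represents $\sigma^{i+1}$, then $0<1+\tau_v^*\le8$, so $\tau^*/16\in R$.

Let $\psi_v(t)=\varphi_v(\sigma_v(1+t))-\varphi_v(\sigma_v)$, continued linearly beyond the bounds. Its slopes are at most $2Q^2$ in magnitude. Put $h=Q^{-10}$. Let $\hat\psi_v$ be the piecewise linear function that vanishes at 0, has breakpoints $0,\pm h,\pm2h,\pm4h,\dots,\pm\frac12$, and has on each piece the slope of $\psi_v$ at the end farther from 0. It is convex, and comparing slopes gives

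$$\psi_v(t)\le\hat\psi_v(t)\le\tfrac12\psi_v(2t)+4Q^2h .$$

If the current error is e, convexity now gives $\sum\hat\psi_v(\tau_v^*/16)\le-e/16+4NQ^2h$.

Adjoin $\tau_0=0$, so that R is defined by difference constraints with nonnegative right sides. Round these sides down, and the slopes of $\hat\psi_v$ up, to multiples of h. Each $\tau\in R$ is within Nh, in every coordinate, of a point in the rounded region. To see this, replace $\tau_v$ by $\min_u(\tau_u+\operatorname{dist}(u,v))$, using the rounded sides as arc lengths, and then subtract the new $\tau_0$ from all coordinates. Minimizing the rounded function over the rounded region therefore leaves error at most $15e/16+Q^4h$. The initial error is at most $2NQ^2$, so $O(\log Q)$ steps reduce it to $\eta/4$.

The rounded problem has a separable, convex, piecewise linear objective and difference constraints. After scaling by 1/h, it is the dual of a flow problem with $O(M+N\log Q)$ arcs (see Ahuja, Hochbaum, and Orlin (2003)). An optimal $\tau$ is given by the distances from node 0 in the residual network of an optimal flow. A second flow problem finds those distances, by sending one unit from node 0 to every other node along residual arcs with capacities ignored. Finally, the $O(\log Q)$ rounded slopes per cluster are found by simultaneous bisection in $O(\log Q)$ batches. QED

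## 5. The Parametric Method

Assume that some $D_w$ is positive. Let $\bar d_v=\min\{d_v,ND_v\}$, extended to z=0 by continuity. By Theorem 1b, $\bar d_v(\pi_v)=d_v^*$.

For a set X of clusters, define $[\sigma]_X$ by $([\sigma]_X)_u=\max_{w\in X}\Gamma_{uw}\sigma_w$, an empty maximum being 0. This vector is a gauge. If $\sigma$ is itself a gauge, then $[\sigma]_X\le\sigma$, with equality on X.

For a parameter $\Delta>0$, let $W=W(\Delta)$ consist of the clusters w such that $D_w>0$ and

$$\Gamma_{uw}\max\big\{D_u,\ s_u(\Gamma_{uw}\varepsilon\Delta/D_w)\big\}\le BD_w/\varepsilon \tag{8}$$

for every u with $\Gamma_{uw}>0$, including u=w. Problem $\mathrm{P3}(\Delta)$ is a dual of P1 with a logarithmic barrier on W:

$$\text{minimize }\ \Phi(\sigma)=-\sum_v\int_0^{\sigma_v}\bar d_v(\Delta t)\,dt-\sum_{w\in W}\ln\sigma_w$$

$$\text{over gauges with }\operatorname{size}(\sigma)\le K .$$

Replacing $\sigma$ by $[\sigma]_X$, where $X=\{w:D_w>0\}$, does not increase $\Phi$. The problem can thus be confined to a compact set, and it has a minimizer $\sigma^\circ$.

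We need three estimates. Scaling $\sigma^\circ$ down cannot improve it, so

$$\sum_v\sigma_v^\circ s_v(\Delta\sigma_v^\circ)\ \le\ N+\sum_v\sigma_v^\circ\max\{0,\bar d_v(\Delta\sigma_v^\circ)\}\ \le\ N+N^2K\ \le\ B. \tag{9}$$

Next, if $\sigma_w^\circ D_w\ge\varepsilon$ and (8) fails for some u, then $\sigma_u^\circ D_u>B$ or $\sigma_u^\circ s_u(\Delta\sigma_u^\circ)>B$. Both are impossible, so

$$\sigma_w^\circ D_w<\varepsilon\quad\text{for } w\notin W. \tag{10}$$

Finally,

$$\sigma_w^\circ D_w\ge\varepsilon/(NB)\quad\text{for } w\in W. \tag{11}$$

To prove (11), let S be the set of u with $\sigma_u^\circ=\Gamma_{uw}\sigma_w^\circ>0$. It contains w, and any link into S that holds with equality starts in S. Scaling $\sigma^\circ$ slightly up on S therefore leaves it a gauge. Either the size constraint prevents this change, or optimality gives $\sum_{u\in S}\sigma_u^\circ s_u(\Delta\sigma_u^\circ)\ge1$. In both cases some $u\in S$ has

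$$\sigma_w^\circ\,\Gamma_{uw}\max\{D_u,\ s_u(\Gamma_{uw}\Delta\sigma_w^\circ)\}\ge1/N .$$

If $\sigma_w^\circ D_w\le\varepsilon$, this and (8) give (11). Otherwise (11) is immediate.

The coordinates in W are therefore known in advance to within a factor Q, whatever the data. This allows Theorem 4 to be used. The **test** of $\Delta$ is as follows.

T1) Determine W, and let $l_u=\max_{w\in W}\Gamma_{uw}\varepsilon/(NBD_w)$. Let $r_v=\min\{Ql_v,K/D_v\}$, with $K/0=\infty$.

T2) Form $\tilde\Phi$ from $\Phi$ by replacing $\bar d_v$ with $\max\{\bar d_v,-B/l_v\}$ wherever $l_v>0$. Apply Theorem 4 to $\tilde\Phi$, obtaining $\sigma$.

T3) Return $\sigma^\Delta=[\sigma]_W$. Call $\Delta$ **slack** if $\operatorname{size}(\sigma^\Delta)<K/4$, and **full** otherwise.

By (11), $l\le[\sigma^\circ]_W\le r$. The terms of $\tilde\Phi$ satisfy $l_v|\varphi_v'|\le B+NK+1\le Q$, so Theorem 4 does apply. Note also that $\operatorname{size}(\sigma^\Delta)\le K$.

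**Theorem 5:**

a) If $\Delta$ is slack, then $\operatorname{gap}(\sigma^\Delta)\le2N$.

b) If $\Delta$ is slack, $\Delta'$ is full, and $\Delta/2\le\Delta'<\Delta$, then $\sigma^\Delta$ is sharp.

c) All sufficiently small $\Delta$ are full, and all sufficiently large $\Delta$ are slack.

**Proof:** We first bound the error of the test. By (9), $\tilde\Phi$ and $\Phi$ have the same gradient at $\sigma^\circ$. By (10), $\tilde\Phi([\sigma^\circ]_W)\le\tilde\Phi(\sigma^\circ)+N^2\varepsilon$. Put $\rho_w=\sigma_w/\sigma_w^\circ$. Convexity and the optimality of $\sigma^\circ$ give

$$\sum_{w\in W}(\rho_w-1-\ln\rho_w)\le\tilde\Phi(\sigma)-\tilde\Phi(\sigma^\circ)\le N^2\varepsilon+1/Q\le2N^2\varepsilon .$$

Let $\delta=1/(2B)$. Every term on the left is nonnegative, and a term with $|\rho_w-1|\ge\delta$ would be at least $\delta^2/3>2N^2\varepsilon$. Hence

$$\sigma^\Delta\le(1+\delta)\sigma^\circ\ \text{ everywhere},\qquad \sigma^\Delta\ge(1-\delta)\sigma^\circ\ \text{ on } W. \tag{12}$$

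Write $p^\circ=\Delta\sigma^\circ$. The first order condition for $\mathrm{P3}(\Delta)$ is

$$\sum_v\bar d_v(p_v^\circ)(p_v^\circ-p_v)\ \ge\ \Delta\sum_{w\in W}(p_w/p_w^\circ-1) \tag{13}$$

for every gauge p of size at most $\Delta K$. If $\Delta$ is slack, (10) and (12) give $\operatorname{size}(\sigma^\circ)<K/2$, and then (13) holds for every gauge p. If $\Delta$ is full, (12) gives $\operatorname{size}(\sigma^\circ)\ge K/8$. The uses of (13) below follow the usual comparison of points on a central path.

**Proof of part a):** Take $p=\pi$ in (13). Since $\bar d_v$ is nonincreasing, the left side is at most $\sum d_v^*(p_v^\circ-\pi_v)=-\Delta\operatorname{gap}(\sigma^\circ)$. Thus

$$\operatorname{gap}(\sigma^\circ)+\sum_{w\in W}\pi_w/p_w^\circ\le N. \tag{14}$$

Now $\operatorname{gap}(\sigma^\Delta)-\operatorname{gap}(\sigma^\circ)=\sum(\sigma_v^\circ-\sigma_v^\Delta)d_v^*$. By (12), a term with $v\in W$ or $d_v^*\le0$ is at most $\delta\sigma_v^\circ|d_v^*|$. By (10) and Theorem 1b, any other term is at most $N\varepsilon$. Theorem 1b bounds the total by $\delta(N^2K+N)+N^2\varepsilon\le1$.

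**Proof of part b):** Let $\sigma'$ minimize $\mathrm{P3}(\Delta')$, and put $p'=\Delta'\sigma'$. Use (13) at $\Delta$ with $p=p'$, and at $\Delta'$ with $p=p^\circ$. The second use is allowed because $\operatorname{size}(p^\circ)<\Delta K/2\le\Delta'K$. By monotonicity, the two left sides have a nonpositive sum. It follows that

$$\sum_{w\in W(\Delta)}p'_w/p_w^\circ\le2N .$$

Choose w with $\sigma'_wD_w\ge K/8$. Then $\sigma'_w\ge\varepsilon/D_w$ and $p'_w\ge\varepsilon\Delta/D_w$. If (8) failed at $\Delta$, some u would have $\sigma'_uD_u>B$ or $\sigma'_us_u(p'_u)>B$. This would contradict the size constraint or (9) at $\Delta'$. Hence $w\in W(\Delta)$, and so $\sigma_w^\circ\ge\sigma'_w/(4N)$. By (12), $\operatorname{size}(\sigma^\Delta)\ge K/(64N)\ge K/N^3$. Part a) supplies the bound on the gap.

**Proof of part c):** Let w maximize $\pi_wD_w$. Then $\Gamma_{uw}D_u\le D_w$ for all u. Also $s_w(z)=0$ for small z, because w contains a column. Together with (3), this shows that $w\in W(\Delta)$ for all small $\Delta$. If such a $\Delta$ is slack, (14) gives $\pi_w\le N\Delta K/D_w$, which fails when $\Delta$ is small enough.

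Now let $\Delta$ be large. Each term $\sigma_v^\circ\max\{0,\bar d_v(\Delta\sigma_v^\circ)\}$ in (9) is then at most 1. This is clear if $N\sigma_v^\circ D_v\le1$. Otherwise the term is at most $(K/D_v)\max\{0,d_v(\Delta/(ND_v))\}$, which tends to 0. The left side of (9) is therefore at most 2N.

If this $\Delta$ were full, some w would have $\sigma_w^\circ D_w\ge K/8$. Choose u with $D_w=d_w(z_{uw})$. For large $\Delta$ we have $\Delta\sigma_w^\circ\ge z_{uw}$, and hence $\sigma_u^\circ s_u(\Delta\sigma_u^\circ)\ge K/8>2N$. This is a contradiction. QED

Ordinary bisection on $\Delta$ would take a number of steps depending on the data. We use the parametric search of Megiddo (1983) instead.

**Theorem 6:** If some $D_w$ is positive, a sharp gauge can be found with $\tilde O(1)$ flow problems and $\tilde O(M)$ operations.

**Proof:** The test is deterministic and depends on $\Delta$ only through questions "is $d_v(\Delta t)\ge c$?", where t and c are determined by earlier answers. Step T1 asks one batch of O(M) questions, and T2 asks $\tilde O(1)$ batches of $\tilde O(N)$ questions. Each question compares $\Delta$ with a threshold obtainable from at most one balance equation.

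Simulate the test with $\Delta$ unspecified. Maintain an open interval $(\Delta_-,\Delta_+)$, initially $(0,\infty)$, whose left end is 0 or full and whose right end is $\infty$ or slack. For each batch, compute the thresholds and run the actual test at the median of those inside the interval. That median replaces the left end if it is full, and the right end if it is slack. After O(L) repetitions, no threshold remains inside. All answers in the batch are then constant on the interval, and the simulation continues. In all, $\tilde O(1)$ tests are run.

At the end, every $\Delta$ in the interval gives the same output. If these values are slack, Theorem 5c shows that $\Delta_->0$. The interval contains a value below $2\Delta_-$, so the common output is sharp by Theorem 5b. If they are full, then $\Delta_+<\infty$ and the interval contains a value above $\Delta_+/2$. In that case $\sigma^{\Delta_+}$ is sharp. QED

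The complete method is Algorithm A.

A1) Make each row and each column a cluster, with reference multiplier 1.

A2) Compute all $D_w$. If all are 0, go to A5.

A3) Find a sharp gauge by Theorem 6.

A4) Find a forest of tight links by Theorem 3, merge along its links, and go to A2.

A5) For each cluster v containing a row, solve $Y_v(z)=\beta_v$. Multiply its reference multipliers by z to obtain $\lambda_i$ and $\mu_j$, and set $y_j=g_j(\mu_j)$. For all other columns, set $y_j=0$ and $x_{ij}=0$, and discard the column.

A6) On the edges with $\lambda_i=\mu_jE(i,j)$, find a nonnegative flow with row sums $\lambda_ib_i$ and column sums $\mu_jy_j$, whose support is a forest. Divide the flow in row i by $\lambda_i$ to obtain x.

**Theorem 7:** If f is regular, Algorithm A returns an exact optimal solution of P1 whose positive allocations form a forest. It uses $\tilde O(mn(m+n))$ operations and $\tilde O(m+n)$ flow problems. It can therefore be carried out deterministically in

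$$(m+n)(mn)^{1+o(1)}$$

operations.

**Proof:** Only tight links are merged, so the defining property of clusters is preserved. Every visit to A4 makes at least one merge, and fewer than m+n merges are possible. Each visit to A2 and A3 costs $\tilde O(M)$ operations and $\tilde O(1)$ flow problems. Step A4 costs $\tilde O(M)$ operations per merge.

On reaching A5, Theorem 1b gives $d^*\le0$. Since $\operatorname{gap}(\pi)=0$, we have $d^*=0$. A cluster containing a row has $\beta_v>0$, so $\pi_v$ is the unique root computed in A5. Any other cluster is a single column, and its optimal potential is 0. Thus A5 finds the optimal potentials and the stated multipliers.

The numbers $\lambda_ix_{ij}$ of the fixed optimal solution show that the sums required in A6 are attainable. A maximum flow computation attains them in $O(NM\log N)$ operations (Sleator and Tarjan (1983)). Cycles in the support can then be cancelled in O(NM) operations without changing the sums. The resulting allocation is feasible and satisfies (2), so it is optimal. Its support is a basis in Washburn's sense. The last bound follows from the flow algorithm quoted in section 4. QED

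## 6. The Exponential Case and Comparisons

Theorem 7 counts a balance equation as one operation. In Examples 1–3, solving it actually takes a number of elementary steps proportional to its number of terms, so we count those terms as well. In step A2, and in each batch of questions, a given cluster occurs in $\tilde O(N)$ equations. This makes $\tilde O(Nn)$ terms. A search in section 3 involves O(n) terms. The whole algorithm therefore involves $\tilde O(N^2n)$ terms.

It follows that the Search Theory problem of Example 1 can be solved exactly in $(m+n)^{3+o(1)}$ arithmetic operations, comparisons, logarithms, and exponentials. Example 2 has the same bound with square roots in place of logarithms and exponentials. Example 3 needs only arithmetic and comparisons. For dense, roughly square problems, the count for the whole regular class is thus lower by almost a factor m+n than Orlin's (2010) count for the logarithmic objective alone.

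These are counts of operations on real numbers, and no bound on bit complexity is claimed. Some primitive beyond arithmetic and function evaluation is needed for a bound independent of the data, even with one resource (Hochbaum (1994)). The logarithmic factors in Algorithm A are large, and it has not been implemented, so Washburn's pivoting methods may well remain faster in practice. Theorem 7 does not settle whether some rule for choosing the entering edge makes those methods polynomial.
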